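\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ee}{\varepsilon}
\newcommand{\dist}{{\rm dist}}
\newcommand{\pers}{{\rm pers}}
\newcommand{\Pers}{{\rm Pers}}
\newcommand{\diam}{{\rm diam}}
\newcommand{\vol}{{\rm vol}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\dB}{d_{\rm B}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Stability of the persistence weighted Gaussian kernel via disjoint shells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The persistence weighted Gaussian kernel represents persistence diagrams as vectors in a Hilbert space.
Kusano, Fukumizu and Hiraoka showed that, for point sets in a compact region of $\R^d$ and a weight of degree $p>d+1$, this representation is Lipschitz for the bottleneck distance.
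This paper gives a short, self-contained proof.
Its topological part is one application of the Mayer--Vietoris sequence: the generators that survive between two radii are no more numerous than the grid cells in the shell between those radii, and consecutive shells are disjoint.
An appendix refines the argument to reach $p=d+1$, which is the exact threshold.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Statistical methods in topological data analysis usually begin by turning a persistence diagram into a vector.
Such a vector is useful only if it reacts mildly to perturbations of the data.
For the {\em persistence weighted Gaussian kernel} (PWGK), this is guaranteed by the main theorem of Kusano, Fukumizu and Hiraoka \cite[Theorem 3.3]{KFH17}.
The purpose of this paper is to simplify the proof of that theorem, including the part that \cite{KFH17} imports from earlier work.

\subsection{Topological descriptor}

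Given a finite set $X$, let $X_a$ be the union of the balls of radius $a$ around its points.
The persistence diagram $D_q(X)$ has one point $(b,e)$, called a {\em generator}, for each $q$-dimensional hole that opens at radius $b$ and closes at radius $e$.
The PWGK vector $\Phi(D_q(X))$ is a sum of Gaussians centered at the generators, with weights of order $(e-b)^p$.
The stability theorem says that, if $p>d+1$ and $X,Y$ lie in a fixed compact set $M\subset\R^d$, then
\[
\norm{\Phi(D_q(X))-\Phi(D_q(Y))}\le L\,\dB(D_q(X),D_q(Y)),
\]
with $L$ independent of $X$ and $Y$.
The left side involves a sum over arbitrarily many generators, whereas the bottleneck distance $\dB$ records only the largest displacement.
The difficulty is therefore to show that just $O(\ee^{-d})$ generators have $e-b\ge\ee$, however many points $X$ has.

\subsection{Contribution}

We obtain this count by a packing argument.
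Take a grid of mesh $\ee$.
We show that the number of generators alive from radius $a$ to radius $a+\ee$ is at most the number of cells inside the {\em shell} $X_{a+\ee}\setminus X_a$.
The shells for $a=0,\ee,2\ee,\ldots$ are disjoint, so each of the $O(\ee^{-d})$ cells is used at most once.

This approach has three advantages.
(i) It looks at one pair of radii at a time.
No representative cycles are chosen or deformed, and no stability theorem for diagrams is used.
(ii) Apart from the interval decomposition that defines a diagram, it needs only the two textbook facts in Section \ref{subsec:cells}.
(iii) It tells where the counted cells lie.
We use this in Appendix \ref{sec:critical} to include the exponent $p=d+1$.

\subsection{Related works}

The proof in \cite{KFH17} rests on a bound for total persistence due to Cohen-Steiner, Edelsbrunner, Harer and Mileyko \cite{CEHM10}, which is the closest earlier work.
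They choose a cycle for each long-lived generator, snap it onto a fine triangulation, and prove that the snapped cycles, although born at different times, are linearly independent.
A second known route \cite[Section 6.3]{PRSZ19} approximates the function by a filtered simplicial complex, bounds the size of its barcode, and transfers the bound by the stability theorem.
The generalization of \cite{KFH17} by Divol and Polonik \cite{DP18} also takes the bound from \cite{CEHM10}.

Our count is that of \cite{CEHM10}, up to a factor $2$ in the scale, and our contribution to it is the proof.
The ingredients have precedents.
Factoring a persistence map through a finite complex is a standard device \cite{CdSO14,EKK24}.
Edelsbrunner and Kerber \cite{EK11} relate a region to its boundary by the Mayer--Vietoris sequence, \cite{PPS17} bounds the length of a barcode on a surface by the topology of level sets, and \cite{BPPPSS22} glues local counts of generators by Mayer--Vietoris.
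The other two steps of our proof are known.
The dyadic summation appears in \cite[Lemma 14]{Sc18}, and the estimate for matched generators is a condensed form of \cite[Proposition 3.2]{KFH17}.
Both are proved here in full.

Section \ref{sec:background} fixes the definitions, and Section \ref{sec:stability} contains the whole proof.
The two appendices concern the sharpness of the hypotheses and are not used in it.

\section{Backgrounds}
\label{sec:background}

Homology is taken over an arbitrary field, and the degree $q\ge0$ is fixed.

\subsection{Persistence diagram}

Let $X$ be a nonempty finite subset of a metric space $\Omega$, let $\dist_X$ be the distance to $X$, and put $X_a=\{z\in\Omega\mid\dist_X(z)\le a\}$.
As in \cite{KFH17}, the family $(H_q(X_a))_a$ is assumed to be tame, so that it is a finite direct sum of interval modules supported on intervals $[b,e)$ \cite{ZC05}.
This is automatic for $\Omega=\R^d$.
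The {\em persistence diagram} $D_q(X)$ is the multi-set of those pairs $x=(b,e)$ with $e<\infty$.
We write
\[
\pers(x)=e-b,\qquad \Pers_\alpha(D)=\sum_{x\in D}\pers(x)^\alpha .
\]

Suppose that $\Omega$ has finite diameter $\rho$.
Then $X_a=\Omega$ for $a\ge\rho$, so every generator satisfies $0\le b<e\le\rho$.
For $U\subset\Omega$, put $\bar H(U)=\ker(H_q(U)\to H_q(\Omega))$.
This is reduced homology when $\Omega$ is contractible.
Passing from $H_q(X_a)$ to $\bar H(X_a)$ discards exactly the infinite intervals.
Hence, for $s\le t$,
\begin{equation}
\label{eq:beta}
\beta(s,t):=\#\{(b,e)\in D_q(X)\mid b\le s,\ t<e\}=\rank\bigl(\bar H(X_s)\to\bar H(X_t)\bigr).
\end{equation}

The {\em bottleneck distance} is $\dB(D,E)=\inf_\gamma\sup_x\norm{x-\gamma(x)}_\infty$.
Here $\gamma$ runs over the bijections $D\cup\Delta\to E\cup\Delta$ of multi-sets, and $\Delta$ is the diagonal of $\R^2$ with infinite multiplicity.

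\subsection{Cell decompositions}
\label{subsec:cells}

A {\em decomposition} of $\Omega$ is a homeomorphism with a simplicial or cubical complex, and a {\em cell} is the image of a closed simplex or cube of any dimension.
We use two facts from \cite[Section 2.2]{Ha02}.
\begin{itemize}
\item The dimension of $H_q$ of a finite complex is at most its number of $q$-cells.
\item (Mayer--Vietoris) If $\Omega$ is the union of subcomplexes $A$ and $B$, then $H_q(A\cap B)\to H_q(A)\oplus H_q(B)\to H_q(\Omega)$ is exact.
\end{itemize}
We consider compact spaces $\Omega$ of diameter $\rho$ that satisfy, for some constant $\kappa$, the following condition.
\begin{itemize}
\item[(N)] For every integer $m\ge1$, $\Omega$ has a decomposition into at most $\kappa2^{md}$ cells of diameter at most $2^{-m}\rho$.
\end{itemize}

\subsection{Ball model filtrations}
\label{subsec:ball}

For $X\subset M\subset\R^d$, the balls can be taken in $\R^d$ or inside $M$.
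The definition in \cite{KFH17} is phrased in the second way, while its discussion of contractibility and of the nerve lemma fits the first.
Condition (N) lets us treat both together.

{\em Balls in $\R^d$.}
Let $M$ be any bounded set, and let $\Omega\supset M$ be a closed cube of side $\diam(M)$.
Moving a point straight to its nearest point in $\Omega$ does not increase its distance to any point of $X$.
Each union of balls therefore deformation retracts onto its intersection with $\Omega$, and we may compute $D_q(X)$ in $\Omega$.
Cutting $\Omega$ into $2^{md}$ equal cubes gives (N) with $\kappa=3^d$ and $\rho=\sqrt d\,\diam(M)$.

{\em Balls inside $M$.}
Here $\Omega=M$.
The proof in \cite[Appendix B]{KFH17} uses triangulations of $M$ with mesh at most $r$ and at most $C_Mr^{-d}$ simplices.
This is (N) with $\kappa=C_M\rho^{-d}$.
We state it as a hypothesis because it does not follow from triangulability, and Appendix \ref{sec:spiral} shows that this version of the theorem is false if it is dropped.

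\subsection{Kernel embedding}

Fix $C,p,\sigma>0$.
Let $k(x,y)=\exp(-\norm{x-y}^2/2\sigma^2)$ on $\R^2$, and let $\cH$ be its reproducing kernel Hilbert space.
The functions $k_x=k(\cdot,x)$ satisfy $\langle k_x,k_y\rangle_\cH=k(x,y)$.
The PWGK vector of a diagram $D$, denoted by $E_{k_{\rm G}}(\mu_D^{w_{\rm arc}})$ in \cite{KFH17}, is
\[
\Phi(D)=\sum_{x\in D}w(x)k_x,\qquad w(x)=\arctan(C\,\pers(x)^p).
\]

\section{Stability with respect to the kernel embedding}
\label{sec:stability}

\subsection{Counting generators in shells}

We first count the generators that survive across a single shell.

\begin{lem}
\label{lem:shell}
Let $\Omega$ be decomposed into finitely many cells of diameter at most $\ee$, and let $a\ge0$.
Then $\beta(a,a+\ee)$ is at most the number of $q$-cells contained in $X_{a+\ee}\setminus X_a$.
\end{lem}

\begin{proof}
Let $A$ be the subcomplex of cells contained in $X_{a+\ee}$, and $B$ the subcomplex of cells disjoint from $X_a$.
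Then $A\cap B$ consists of the cells contained in $X_{a+\ee}\setminus X_a$.
A cell that meets $X_a$ lies in $X_{a+\ee}$, so
\[
X_a\subset A\subset X_{a+\ee}\qquad\mbox{and}\qquad A\cup B=\Omega .
\]
The first relation and \eqref{eq:beta} give $\beta(a,a+\ee)\le\dim\bar H(A)$.
If $\xi\in\bar H(A)$, then $(\xi,0)\in H_q(A)\oplus H_q(B)$ maps to zero in $H_q(\Omega)$, so $\xi$ comes from $H_q(A\cap B)$ by Mayer--Vietoris.
Thus
\begin{equation}
\label{eq:mv}
\dim\bar H(A)\le\dim H_q(A\cap B)\le\#\{q\mbox{-cells of }A\cap B\},
\end{equation}
which proves the lemma.
\end{proof}

Summing over shells, and then over scales, bounds the total persistence.

\begin{prop}
\label{prop:total}
If $\Omega$ satisfies {\rm (N)} and $\alpha>d$, then
\[
\Pers_\alpha(D_q(X))\le\frac{\kappa(4\rho)^\alpha}{2^{\alpha-d}-1}.
\]
\end{prop}

\begin{proof}
Let $m\ge1$ and $\ee=2^{-m}\rho$.
A generator $(b,e)$ with $e-b\ge2\ee$ is counted by $\beta(j\ee,(j+1)\ee)$ for $j=\lceil b/\ee\rceil$.
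The shells $X_{(j+1)\ee}\setminus X_{j\ee}$ are pairwise disjoint, so Lemma \ref{lem:shell} and (N) give
\[
\#\{x\in D_q(X)\mid\pers(x)\ge2\ee\}\le\sum_{j\ge0}\beta(j\ee,(j+1)\ee)\le\kappa2^{md}.
\]
Every generator has $2\cdot2^{-m}\rho\le\pers(x)<4\cdot2^{-m}\rho$ for some $m\ge1$.
Hence $\Pers_\alpha(D_q(X))\le\sum_{m\ge1}\kappa2^{md}(4\cdot2^{-m}\rho)^\alpha$, which is the stated bound.
\end{proof}

\subsection{Stability theorem}

\begin{thm}[{\cite[Theorem 3.3]{KFH17}}]
\label{thm:stability}
Let $M\subset\R^d$ be bounded, let $X,Y\subset M$ be nonempty finite sets, and let $p>d+1$ be real.
Take the balls in $\R^d$ or, if $M$ satisfies {\rm (N)}, inside $M$.
Then
\[
\norm{\Phi(D_q(X))-\Phi(D_q(Y))}_\cH\le L\,\dB(D_q(X),D_q(Y)),
\]
where, with $\kappa$ and $\rho$ as in Section \ref{subsec:ball}, the constant
\[
L=2C\Bigl(2p+\frac{\sqrt2\rho}{\sigma}\Bigr)\frac{\kappa(4\rho)^{p-1}}{2^{p-1-d}-1}
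\]
depends only on $M,d,C,p,\sigma$.
\end{thm}

\begin{proof}
Put $D=D_q(X)$ and $E=D_q(Y)$.
Let $\gamma:D\cup\Delta\to E\cup\Delta$ be a bijection with $\norm{x-\gamma(x)}_\infty\le\delta$ for all $x$.
Consider a pair $x$, $y=\gamma(x)$, and put $\ell=\max\{\pers(x),\pers(y)\}\le\rho$.
The two persistences differ by at most $2\delta$, and $u\mapsto\arctan(Cu^p)$ is $pC\ell^{p-1}$-Lipschitz on $[0,\ell]$.
Also $w(x)\le C\rho\ell^{p-1}$, $\norm{k_y}_\cH=1$, and
$\norm{k_x-k_y}_\cH^2=2-2k(x,y)\le\norm{x-y}^2/\sigma^2\le2\delta^2/\sigma^2$.
Therefore
\begin{align*}
\norm{w(x)k_x-w(y)k_y}_\cH
&\le|w(x)-w(y)|+w(x)\norm{k_x-k_y}_\cH\\
&\le C\Bigl(2p+\frac{\sqrt2\rho}{\sigma}\Bigr)\ell^{p-1}\delta .
\end{align*}
Since $w=0$ on $\Delta$, the vectors on the left add up to $\Phi(D)-\Phi(E)$.
Using $\ell^{p-1}\le\pers(x)^{p-1}+\pers(y)^{p-1}$ and taking the infimum over $\gamma$, we get
\begin{equation}
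\label{eq:matching}
\norm{\Phi(D)-\Phi(E)}_\cH\le C\Bigl(2p+\frac{\sqrt2\rho}{\sigma}\Bigr)\bigl(\Pers_{p-1}(D)+\Pers_{p-1}(E)\bigr)\dB(D,E).
\end{equation}
Proposition \ref{prop:total} with $\alpha=p-1$ completes the proof.
\end{proof}

\section{Conclusion and Discussions}

The stability of the PWGK comes from the fact that holes alive at different radii use different cells of a grid.
Lemma \ref{lem:shell} expresses this by one exact sequence, and the rest of the proof is a geometric series and the triangle inequality.
For balls in $\R^d$, the constant is explicit and depends on $M$ only through its diameter.

For balls in $\R^d$ and $M$ with nonempty interior, Appendix \ref{sec:critical} shows that stability in all degrees holds exactly when $p\ge d+1$.
It would be useful to know the corresponding threshold when $M$ has smaller dimension.
Our argument does not determine it, because the shells fill a $d$-dimensional region.
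See \cite{ACD24,Sc18} for results in that direction.

\appendix

\section{Total persistence of degree $d$}
\label{sec:critical}

In this appendix $\Omega=\R^d$ and $R=\diam(M)$.
For $a\ge R$ the set $X_a$ is star-shaped, so \eqref{eq:beta} remains valid and every generator has $e\le R$.
The constants $c_1,c_2,\ldots$ depend only on $d$.

We extend Proposition \ref{prop:total} to $\alpha=d$.
For $q=0$ this is a classical bound on minimal spanning trees (see \cite{GP68}), and integrated bounds for the number of holes in the plane appear in \cite{Gu26}.
For general $q$, the bounds known to us require $\alpha>d$ \cite{ACD24,CEHM10}.

The gain comes from using cells much larger than $t-s$.
We combine two standard tools, the semiconcavity of $\dist_X^2$ and the radial projections of Federer and Fleming \cite{FF60}.
A comparable gain for functions with two derivatives is obtained in \cite{BPPPSS22}.

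\begin{lem}
\label{lem:coarse}
Let $0\le s<t$ and $h=\sqrt{t^2-s^2}$. Then
\[
\beta(s,t)\le c_1h^{-d}\,\vol\{z\in\R^d\mid|\dist_X(z)-t|\le3h\}.
\]
\end{lem}

\begin{proof}
Take a grid of cubes of diameter $2h$, and let $\Lambda$ be the set of their centers.
Put $g=\dist_X^2-\dist_\Lambda^2$ and $U=\{g\le s^2\}$.
Since $\dist_\Lambda\le h$, we have $X_s\subset U\subset X_t$, and so $\beta(s,t)\le\dim\bar H(U)$.

On the cube with center $\lambda$, the function $g(z)=\min_{v\in X}(\norm{z-v}^2-\norm{z-\lambda}^2)$ is a minimum of affine functions.
Thus $\tau\setminus U$ is convex and open in $\tau$ for every cell $\tau$.
If $\dim\tau\ge1$ and $\tau\not\subset U$, choose a point of $\tau\setminus U$ in the relative interior of $\tau$.
By convexity, a ray from this point that has entered $U$ stays in $U$ until it leaves $\tau$.
Radial projection therefore deformation retracts $U\cap\tau$ onto $U\cap\partial\tau$.
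Doing this in all such cells of dimension $d$, then $d-1$, and so on, deformation retracts $U$ onto the finite subcomplex $A$ of cells contained in $U$.

Let $B$ be the union of the $d$-cubes not contained in $U$.
Then $A\cup B=\R^d$, and \eqref{eq:mv} bounds $\beta(s,t)$ by the number of cells of $A\cap B$.
Each of these is a face of a $d$-cube that meets both $U$ and its complement.
Such a cube contains a point with $g=s^2$, at which $t-h\le s\le\dist_X\le t$.
The cube therefore lies in $\{|\dist_X-t|\le3h\}$.
It has $3^d$ faces and volume $(2h/\sqrt d)^d$, and the lemma follows.
\end{proof}

\begin{prop}
\label{prop:critical}
For every nonempty finite $X\subset M$, we have $\Pers_d(D_q(X))\le c_2R^d$.
\end{prop}

\begin{proof}
If $d=1$, only $q=0$ contributes, and the persistences are half the gaps between consecutive points of $X$.
Their sum is at most $R/2$.

Let $d\ge2$ and $0<\theta\le1/6$.
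Apply Lemma \ref{lem:coarse} with $s=t\sqrt{1-\theta^2}$ and $h=\theta t$, for $0<t\le R$.
The sets $\{|\dist_X-t|\le3\theta t\}$ lie in $X_{3R/2}$, whose volume is at most $(4R)^d$.
For fixed $z$, the integral of $1/t$ over those $t>0$ with $|\dist_X(z)-t|\le3\theta t$ is at most $\log\frac{1+3\theta}{1-3\theta}\le12\theta$.
Fubini's theorem gives
\[
\int_0^R\beta\bigl(t\sqrt{1-\theta^2},t\bigr)\,t^{d-1}\,{\rm d}t\le12c_1(4R)^d\theta^{1-d}.
\]
A generator with $e-b\ge2\theta^2e$ is counted in the integrand for all $t\in[(1-\theta^2)e,e)$, because then $t\sqrt{1-\theta^2}\ge(1-\theta^2)^2e\ge b$.
It contributes at least $\theta^2e(e/2)^{d-1}$ to the integral.
Given $0<u\le1$, take $\theta=\sqrt u/6$, so that $2\theta^2\le u$.
We obtain
\[
F(u):=\sum_{\substack{(b,e)\in D_q(X)\\ e-b\ge ue}}e^d\le c_3R^du^{-(d+1)/2}.
\]
Consequently
\[
\Pers_d(D_q(X))=d\int_0^1u^{d-1}F(u)\,{\rm d}u\le d\,c_3R^d\int_0^1u^{(d-3)/2}\,{\rm d}u=\frac{2d}{d-1}c_3R^d. \qedhere
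\]
\end{proof}

\begin{thm}
\label{thm:sharp}
For balls in $\R^d$, the inequality of Theorem \ref{thm:stability} also holds for $p=d+1$, with a constant depending only on $R,d,C,\sigma$.
If $M$ has nonempty interior, $q=0$ and $0<p<d+1$, it holds with no constant.
\end{thm}

\begin{proof}
The derivation of \eqref{eq:matching} is valid for $p=d+1$, so the first assertion follows from Proposition \ref{prop:critical}.

For the second, we use the usual grid example (compare \cite[Remark 3.3]{DP18} and \cite[Proposition 21]{Sc18}).
Inside a cube of side $\eta$ in $M$, let $X$ be a cubical grid of $n^d$ points with spacing $\eta/n$, where $n\ge2$, and let $Y$ be one point.
Then $D_0(X)$ consists of $n^d-1$ copies of $(0,\eta/2n)$, and $D_0(Y)$ is empty.
The bottleneck distance is $\eta/4n$, and the distance in $\cH$ is $(n^d-1)\arctan(C(\eta/2n)^p)$.
The ratio of the second to the first grows like $n^{d+1-p}$.
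\end{proof}

\section{Remark on balls taken inside $M$}
\label{sec:spiral}

We show that, for balls taken inside $M$, condition (N) cannot be replaced by compactness and triangulability, whatever the value of $p$.
Put $\vartheta(u)=\exp(1/u)$, and define a spiral in $\R^2$ by
\[
\zeta(0)=0,\qquad\zeta(u)=u\,(\cos\vartheta(u),\sin\vartheta(u))\quad(0<u\le1).
\]
Since $\norm{\zeta(u)}=u$, the set $M=\zeta([0,1])$ is homeomorphic to an interval.
Let $Y=\{0\}$ and $X=\{0,\zeta(r)\}$ with $0<r<1/2$.
Each $Y_a$ is connected, so $D_0(Y)$ is empty.
The function $f=\dist_X\circ\zeta$ equals $u$ on $[0,r/2]$, and on $[r/2,1]$ its square is the minimum of two real analytic functions.
Hence $f$ has finitely many monotone pieces, and the filtration of $X$ is tame.
As $f\le1$, all generators lie in $[0,1]^2$, and $\dB(D_0(X),D_0(Y))\le1/2$.

Let $n=\lfloor(\vartheta(r)-\vartheta(3r/2))/2\pi\rfloor$, and define $r=u_0<u_1<\cdots<u_{2n}\le3r/2$ by $\vartheta(u_i)=\vartheta(r)-i\pi$.
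For even $i$ we have $f(u_i)\le u_i-r\le r/2$, and for odd $i$ we have $f(u_i)=u_i>r$.
Thus $n+1$ points of $X_{r/2}$ lie in different components of $X_r$, which gives $\beta(r/2,r)\ge n$.
Pairing with the unit vector $k_{(0,0)}$ yields
\[
\norm{\Phi(D_0(X))-\Phi(D_0(Y))}_\cH\ge n\arctan\bigl(C(r/2)^p\bigr)\exp(-1/\sigma^2).
\]
As $r\to0$, the number $n$ grows exponentially in $1/r$.
The right side therefore tends to infinity, while the bottleneck distance stays bounded.
For balls in $\R^2$, Theorem \ref{thm:stability} applies to this $M$ as to any bounded set.

\end{document}
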